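# An Almost Polynomial Bound for Parametric Partition Matroid Interdiction and Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-parametric matroid $\ell$-interdiction problem, the weights of $m$ elements depend linearly on $p$ parameters. For every parameter vector, one seeks $\ell$ elements whose deletion makes a minimum weight basis as heavy as possible. Polynomially many strategies suffice for an approximation, and it has been open whether the same holds for an exact solution. We show that it does not: graphic matroids can require $2^{\Omega(m^{1/4})}$ strategies for a single parameter. Our main result is that partition matroids require only $m^{O(p)}\ell^{O(p\log\log\ell)}$ strategies, which for fixed $p$ can be computed in almost polynomial time. This follows from a general theorem on separable optimization subject to one equation in a finite abelian group. In particular, the parametric knapsack problem with $n$ items of polynomially bounded weight has $n^{O(\log\log n)}$ breakpoints. This improves the bound $n^{O(\log n)}$ given by Gusfield's 1980 argument, which is tight for general dynamic programs.

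## 1 Introduction

This article concerns the interdiction of matroids, the structures behind spanning trees, linear independence and the greedy algorithm. An interdictor deletes $\ell$ out of $m$ weighted elements, and a follower then chooses a minimum weight basis among the remaining ones. The interdictor wants this basis to be heavy.

When $\ell$ is part of the input, the problem is NP-hard for graphic matroids (Frederickson and Solis-Oba, 1999), where it admits constant factor approximations (Linhares and Swamy, 2017; Luo et al., 2026). For partition matroids, it can be solved by dynamic programming (Weninger and Fukasawa, 2024).

In the multi-parametric version, the weights are affine functions of a vector $\lambda\in\mathbb R^p$. An exact solution must list an optimal strategy for every $\lambda$. The problem is called *intractable* if the shortest such list can have super-polynomial length; see the survey of Nemesch et al. (2025). For one parameter, polynomial bounds are known when $\ell=1$ (Hausbrandt et al., 2024) and when $\ell$ is fixed (Hausbrandt and Ruzika, 2024). For unrestricted $\ell$, Hausbrandt, Nemesch and Ruzika (2025) lift approximation algorithms to the multi-parametric setting and apply their method to partition and graphic matroids. They leave open whether the problem is intractable.

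For partition matroids, this leads to a basic question of parametric optimization. The interdictor distributes a budget over independent blocks, and so solves a multiple-choice knapsack problem with small item weights and arbitrary parametric profits. How many optimal solutions can such a problem have?

With large item weights, the number can be exponential (Carstensen, 1983b). With small item weights, the best bound known to us comes from reading the dynamic program as a path problem. A graph with $n$ nodes has $n^{O(\log n)}$ parametric shortest paths (Gusfield, 1980), and this is tight (Carstensen, 1983a; Mulmuley and Shah, 2001). For $p$ parameters, the tight bound is $n^{\Theta(p\log n)}$ by work of Chillara, Gajjar and Raja, as reported by Michini and Wang (2026).

Other general tools do not help here. The bounds of Michini and Wang (2026) need few edge directions or objectives spanned by short integer vectors. The $\tau$-conjecture for Newton polygons (Koiran et al., 2015) would have given a polynomial bound for $p=1$, because interpolation turns the knapsack generating function into a short sum of products of sparse polynomials. However, that conjecture has been disproved (Frijio, 2026).

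We replace the logarithm in the exponent by a double logarithm. More precisely, suppose that one option is chosen from each of several classes, subject to one equation in an abelian group of order $N$. If there are $M$ options in total, then every $d$-dimensional linear image of the convex hull of the feasible choices has at most
$$M^{4d}\,N^{O(d\log\log N)}$$
vertices (Theorem 4.1). This holds for arbitrary objective coefficients.

It follows that $m^{O(p)}\ell^{O(p\log\log\ell)}$ strategies solve partition matroid interdiction exactly (Theorem 5.1). Likewise, $n^{O(p)}W^{O(p\log\log W)}$ solutions suffice for a knapsack with $n$ items and capacity $W$ (Corollary 5.3). In contrast, graphic matroids can require $2^{\Omega(m^{1/4})}$ strategies (Theorem 5.4), which answers the question of Hausbrandt, Nemesch and Ruzika.

Gusfield's argument pays a polynomial factor each time the number of classes is halved. We pay a polynomial factor each time the size of the instance is replaced by its square root. This requires two steps.

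- **(a)** We must locate an optimal solution up to a small Hamming distance. We show that, outside a few exceptional classes, it cannot be improved even by short exchanges that use an option many times. Few solutions have this property.
- **(b)** Near a known solution, the classes can be merged into a few large ones. We must then shorten their lists of options, so that the first step can be repeated.

Several ingredients are classical. Sunflowers were used to find disjoint sets with equal sums by Erdős and Sárközy (1992). The sampling argument in step (a) goes back to Dudley (1978). Merging is color coding (Alon et al., 1995), as applied to subset sum by Bringmann (2017). Shortening lists before using the Natarajan dimension has a counterpart in learning theory (Brukhim et al., 2022).

Section 2 contains the preliminaries. Section 3 reduces the interdiction problem to counting the vertices of one polytope per cell of a hyperplane arrangement. Section 4 proves the vertex bound. Section 5 treats partition matroids, knapsack problems and graphic matroids.

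## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\log$ for the binary logarithm. Implied constants are absolute unless $p$ is said to be fixed. For bounded $N$, the expression $N^{O(d\log\log N)}$ is read as $2^{O(d)}$.

**Multi-parametric matroids.** Let $\mathcal M$ be a matroid on a ground set $E$ with $|E|=m$. Each $e\in E$ has a vector $\gamma_e\in\mathbb Q^{p+1}$ and the weight
$$w(e,\lambda)=\langle(\lambda,1),\gamma_e\rangle .$$
The vector $\lambda$ ranges over a polytope $\Lambda\subseteq\mathbb R^p$ given by rational inequalities. We impose no sign conditions.

**Interdicting multi-parametric matroids.** Let $1\le\ell\le m$. A *strategy* is a set $F\subseteq E$ with $|F|=\ell$. As usual, we exclude the trivial case in which one strategy destroys all bases.

**Assumption 2.1.** Every strategy is disjoint from some basis of $\mathcal M$.

**Definition 2.2.** Let $y_F(\lambda)$ be the minimum weight at $\lambda$ of a basis disjoint from $F$, and let $y(\lambda)=\max_F y_F(\lambda)$. A strategy attaining this maximum is *optimal at $\lambda$*. An *optimal solution set* is a set of strategies that contains an optimal one for every $\lambda\in\Lambda$.

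**Problem 2.3 (Multi-parametric matroid $\ell$-interdiction).** Given $(\mathcal M,w,\ell,\Lambda)$, find an optimal solution set.

**Combinatorial tools.** We use three known results.

**Lemma 2.4 (Buck, 1943).** Fewer than $H$ affine functions on $\mathbb R^d$ realize at most $H^d$ sign vectors without zero entries.

**Lemma 2.5 (Erdős and Rado, 1960).** Let $\mu\ge2$. Every family of more than $s!(\mu-1)^s$ sets of cardinality $s$ contains $\mu$ sets whose pairwise intersections are all equal.

Removing the common intersection from these sets leaves $\mu$ disjoint nonempty sets, the *petals*.

A family $\mathcal H\subseteq X_1\times\dots\times X_n$ *shatters* $T\subseteq[n]$ if there are two-element sets $Y_i\subseteq X_i$, $i\in T$, such that every element of $\prod_{i\in T}Y_i$ is the restriction of a member of $\mathcal H$.

**Lemma 2.6 (Natarajan, 1989; Haussler and Long, 1995).** Let $Q\ge2$, $n\le Q$ and $|X_i|\le Q$ for all $i$. If $\mathcal H$ shatters no set of cardinality $t$, then $|\mathcal H|\le Q^{3t}$.

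## 3 The exact framework

This section adapts the framework of Hausbrandt, Nemesch and Ruzika (2025) to exact solutions.

Consider those sets $\{\lambda:w(e,\lambda)=w(f,\lambda)\}$ that are hyperplanes. A *cell* is the closure of a full-dimensional region of their arrangement. The cells cover $\mathbb R^p$, and there are at most $m^{2p}$ of them.

For each cell $C$, fix a linear order of $E$ that sorts the weights nondecreasingly throughout $C$. With this order, the greedy algorithm finds a basis $B^F$ disjoint from $F$ that has minimum weight on all of $C$. Hence
$$y_F(\lambda)=\langle(\lambda,1),\gamma(F)\rangle\quad\text{for }\lambda\in C,\qquad\text{where }\gamma(F)=\sum_{e\in B^F}\gamma_e .$$
In particular, $y$ is convex on $C$.

Suppose that each cell has a family of *candidate* strategies that contains an optimal strategy for every $\lambda\in C$. Let $P_C\subseteq\mathbb R^{p+1}$ be the convex hull of their vectors $\gamma(F)$. Let $\mathsf{ORC}(C,\lambda)$ be an oracle that returns a candidate maximizing $(y_F(\lambda),\gamma(F))$ lexicographically. On each cell we run the dual Benson algorithm, see Bökler and Mutzel (2015).

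> **Algorithm 1.** An exact algorithm for Problem 2.3.
>
> For each cell $C$ that meets $\Lambda$:
> 1. Choose a vertex $\lambda_0$ of $C\cap\Lambda$ and set $S_C=\{\mathsf{ORC}(C,\lambda_0)\}$.
> 2. Let $A=\{(\lambda,z):\lambda\in C\cap\Lambda,\ z\ge y_F(\lambda)\text{ for all }F\in S_C\}$.
> 3. If $A$ has a vertex $(\lambda,z)$ such that $F=\mathsf{ORC}(C,\lambda)$ satisfies $y_F(\lambda)>z$, add $F$ to $S_C$ and return to step 2.
>
> Output the union of the sets $S_C$.

**Theorem 3.1.** If every $P_C$ has at most $V$ vertices, then Algorithm 1 returns an optimal solution set with at most $m^{2p}V$ strategies. For fixed $p$, its running time is polynomial in $V$, the encoding length of the instance, and the time for an oracle call and an independence test.

*Proof.* A lexicographic maximizer gives a vertex of $P_C$. A strategy added in step 3 is strictly better at $\lambda$ than all earlier ones, so it gives a new vertex. Thus $|S_C|\le V$.

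When the loop ends, every vertex of $A$ lies in the epigraph of $y$ over $C$. This epigraph is convex, and $A$ is the convex hull of its vertices plus the upward ray. So $A$ lies in the epigraph, which means that $\max_{F\in S_C}y_F=y$ on $C\cap\Lambda$.

In fixed dimension, the cells and the vertices of $A$ can be enumerated in polynomial time. Each vertex solves a system of $p+1$ equations whose coefficients have polynomial encoding length. ∎

## 4 The vertex bound for a single cell

For a partition matroid, $P_C$ will arise from choosing one option per block subject to a budget equation. This section bounds the number of vertices of all such polytopes.

Let $G$ be an abelian group of order $N$, and let $d\ge1$. Let $X_1,\dots,X_n$ be disjoint nonempty finite sets, called *classes*. Their elements are *options*, and $M$ denotes the total number of options. Each option $o$ has a *size* $\sigma(o)\in G$.

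A *selection* is an element $x\in X_1\times\dots\times X_n$. A *partial selection* on $S\subseteq[n]$ is an element of $\prod_{i\in S}X_i$. Functions on options are extended to selections and partial selections by summation. The *distance* between two selections is the number of classes in which they differ.

**Theorem 4.1.** Assign a vector $\gamma(o)\in\mathbb R^d$ to each option. For every $b\in G$, the polytope
$$\operatorname{conv}\{\gamma(x):x\text{ is a selection with }\sigma(x)=b\}$$
has at most $M^{4d}N^{O(d\log\log N)}$ vertices.

Replacing $G$ by $G\times\mathbb Z_{4096}$ if necessary, we assume that $\nu:=\lceil\log N\rceil\ge12$.

**Selection systems.** A *system* $I$ consists of classes and sizes as above, together with an affine *profit* function $\pi(o,\cdot):\mathbb R^d\to\mathbb R$ for each option.

A vector $\theta\in\mathbb R^d$ is *generic* if $\sum_o z_o\,\pi(o,\theta)\neq0$ for every nonzero integer vector $(z_o)$ whose entries sum to zero on each class. At a generic $\theta$, distinct partial selections on the same set have distinct profits. A selection is *optimal* at a generic $\theta$ if no selection of the same size has larger profit.

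Let $\varphi(I)$ be the number of selections that are optimal at some generic $\theta$. For a positive integer $Q$, let $\Phi(Q)$ be the maximum of $\varphi(I)$ over all systems with at most $Q$ classes of at most $Q$ options each. The function $\Phi$ is finite and nondecreasing. We use two immediate facts.

- **(F1)** If $x$ is optimal at $\theta$, then its restriction $x_S$ is the most profitable partial selection on $S$ of size $\sigma(x_S)$.
- **(F2)** Deleting options preserves genericity. An optimal selection stays optimal if none of its options is deleted.

We begin with Gusfield's halving argument, which we will apply only to very small systems.

**Lemma 4.2.** For $Q\ge2$, we have $\Phi(Q)\le N\,Q^{3d}\,(QN^4)^{d\lceil\log Q\rceil}$.

*Proof.* Place the classes at the leaves of a binary tree of height at most $\lceil\log Q\rceil$. We refine a partition of the generic vectors in rounds. After round $j$, the following holds for every part and every node of height at most $j$: for each attainable size, the most profitable partial selection on the classes below the node is the same throughout the part.

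In round $0$, we compare all pairs of options within each class. By Lemma 2.4, this gives at most $Q^{3d}$ parts.

In round $j\ge1$, fix a part. By (F1), each node of height $j$ has at most $N^2$ relevant partial selections, obtained by combining those of its children. Comparing them pairwise at all such nodes takes fewer than $QN^4$ affine functions. So the part splits into at most $(QN^4)^d$ parts.

At the end, each part has at most $N$ optimal selections. ∎

**Locating an optimal solution.** The main idea is to test exchanges with multiplicities, although they do not lead to feasible selections.

**Definition 4.3.** A *$(t,\mu)$-move* from a selection or partial selection $x$ consists of a nonempty set $T$ of at most $t$ of its classes, called the *support*, options $o_i\in X_i\setminus\{x_i\}$ and multiplicities $z_i\in[\mu]$ for $i\in T$, such that
$$\sum_{i\in T}z_i\bigl(\sigma(o_i)-\sigma(x_i)\bigr)=0 .$$
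Its *gain* is the affine function
$$\theta\mapsto\sum_{i\in T}z_i\bigl(\pi(o_i,\theta)-\pi(x_i,\theta)\bigr).$$
The move is *improving* at $\theta$ if its gain is positive there.

Gains do not vanish at generic vectors. A *$(t,\mu)$-region* is a maximal set of generic vectors on which the gains of all $(t,\mu)$-moves have constant signs.

A gain function is specified by $t$ entries, each of which is blank or a triple $(x_i,o_i,z_i)$, and not all of which are blank. So there are fewer than $(\mu M^2)^t$ gain functions. By Lemma 2.4,
$$\text{the number of }(t,\mu)\text{-regions is at most }(\mu M^2)^{td}.\tag{1}$$

An optimal selection may have improving moves when $\mu\ge2$. The next lemma shows that it cannot have many disjoint ones.

**Lemma 4.4.** Let $\mu\ge2$ and let $x$ be optimal at $\theta$. There is a set $Z$ of at most $2t\mu^3\nu^2$ classes that meets the support of every $(t,\mu)$-move from $x$ that is improving at $\theta$.

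*Proof.* Put $s=\mu\nu$ and $L=2\mu s^2=2\mu^3\nu^2$. It suffices to show that there are no $L$ improving moves with pairwise disjoint supports. We can then take a maximal family of improving moves with disjoint supports and let $Z$ be the union of these supports.

Suppose that such moves exist, with supports $T_1,\dots,T_L$. As the supports are disjoint, we may write $o_i$ and $z_i$ without reference to the move. Split the $j$-th move into $\mu$ layers
$$T_{j,u}=\{i\in T_j:z_i\ge u\},\qquad u\in[\mu].$$
Define $v_j\in G^\mu$ by
$$v_j(u)=\sum_{i\in T_{j,u}}\bigl(\sigma(o_i)-\sigma(x_i)\bigr).$$
Each $i\in T_j$ lies in exactly $z_i$ layers. Therefore $\sum_u v_j(u)=0$.

There are at least $(L/s)^s$ subsets of $[L]$ of cardinality $s$, and $|G^\mu|\le2^s$. Hence at least
$$\Bigl(\frac{L}{2s}\Bigr)^s=(\mu s)^s>s!\,(\mu-1)^s$$
of these subsets $J$ have the same sum $\sum_{j\in J}v_j$. Lemma 2.5 yields disjoint nonempty petals $J_1,\dots,J_\mu\subseteq[L]$. They all have the same sum $v\in G^\mu$, and $\sum_u v(u)=0$.

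Read layer indices modulo $\mu$. For each shift $a\in[\mu]$, let $x^{(a)}$ arise from $x$ by replacing $x_i$ with $o_i$ for all
$$i\in\bigcup_{g=1}^{\mu}\ \bigcup_{j\in J_g}T_{j,\,g+a}.$$
This union is disjoint, so
$$\sigma(x^{(a)})-\sigma(x)=\sum_{g=1}^{\mu}v(g+a)=0 .$$
As $a$ runs through $[\mu]$, every layer of every move in $J_1\cup\dots\cup J_\mu$ is used exactly once. Thus $\sum_a\bigl(\pi(x^{(a)},\theta)-\pi(x,\theta)\bigr)$ equals the total gain of these moves, which is positive. Some $x^{(a)}$ therefore has the same size as $x$ and larger profit, a contradiction. ∎

**Lemma 4.5.** Consider a system with at most $Q\ge2$ classes of at most $Q$ options each. Let $\mu\ge2$, $t$ and $D$ be positive integers with
$$(\mu+1)^t>N\qquad\text{and}\qquad D\ge4K\ln(4Q^{3t}),\quad\text{where }K=2t\mu^3\nu^2 .$$
For every $(t,\mu)$-region, there are at most $2Q^{3t}$ selections, called *centers*, such that every selection that is optimal somewhere in the region has distance at most $D$ from a center.

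*Proof.* Fix the region. Whether a $(t,\mu)$-move is improving does not depend on the choice of $\theta$ in it. Call a partial selection *stable* if there is no improving $(t,\mu)$-move from it.

We first show that, for every $S\subseteq[n]$, at most $Q^{3t}$ partial selections on $S$ are stable. Suppose that they shatter a set $T\subseteq S$ of cardinality $t$, with pairs $\{o_i,o_i'\}$. Since $(\mu+1)^t>N$, the map
$$z\mapsto\sum_{i\in T}z_i\bigl(\sigma(o_i')-\sigma(o_i)\bigr)$$
is not injective on $\{0,\dots,\mu\}^T$. So it vanishes at a nonzero integer vector $z$ with $|z_i|\le\mu$ for all $i$. Take $\theta$ in the region. By genericity, after replacing $z$ with $-z$ if necessary,
$$\sum_{i\in T}z_i\bigl(\pi(o_i',\theta)-\pi(o_i,\theta)\bigr)>0 .$$
As $T$ is shattered, some stable partial selection uses $o_i$ whenever $z_i>0$ and $o_i'$ whenever $z_i<0$. Switching these classes with multiplicities $|z_i|$ is an improving move, a contradiction. Lemma 2.6 now gives the bound $Q^{3t}$.

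Next, put $R=2Q^{3t}$. Suppose that $R$ selections, each optimal somewhere in the region, have pairwise distances greater than $D$. Form a random set $S$ by including each class independently with probability $1/(4K)$.

For each of the $R$ selections, $S$ avoids the set $Z$ of Lemma 4.4 with probability at least $3/4$. In that case the restriction to $S$ is stable. Two of the selections agree on $S$ with probability at most $e^{-D/(4K)}\le1/(2R)$.

The number of distinct stable restrictions is at least the number of selections with a stable restriction, minus the number of pairs that agree on $S$. Its expectation is therefore at least
$$\frac{3R}{4}-\binom R2\frac1{2R}>\frac R2=Q^{3t}.$$
This contradicts the first part. So a maximal family of selections that are optimal in the region and have pairwise distances greater than $D$ has fewer than $R$ members. These are the centers. ∎

**Shrinking the system.** The next lemma reduces the number of classes near a center.

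**Lemma 4.6.** Let $\bar x$ be a selection of a system $I$ with $M$ options, and let $D$ be a positive integer. There is a system $I'$ with $D^2$ classes and at most $M+D^2$ options such that at most $2\varphi(I')$ of the selections counted by $\varphi(I)$ have distance at most $D$ from $\bar x$.

*Proof.* Call a map $f:[n]\to[D^2]$ *good* for $x$ if it is injective on the classes in which $x$ differs from $\bar x$. If $x$ has distance at most $D$ from $\bar x$, a uniformly random map is good with probability at least $1-\binom D2/D^2>1/2$. Fix a map $f$ that is good for at least half of the selections in question.

The $j$-th class of $I'$ contains a new option of size and profit zero. It also contains every $o\in X_i\setminus\{\bar x_i\}$ with $f(i)=j$, now with size $\sigma(o)-\sigma(\bar x_i)$ and profit $\pi(o,\cdot)-\pi(\bar x_i,\cdot)$. At a vector that is generic for $I$, these profit differences are linearly independent over $\mathbb Q$. So the vector is generic for $I'$.

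A selection $x'$ of $I'$ prescribes changes to $\bar x$ in distinct classes. It thus represents a selection $x$ of $I$, whose size and profit are those of $x'$ plus those of $\bar x$. If $x$ is optimal at $\theta$, then so is $x'$. Finally, every $x$ for which $f$ is good is represented in this way. ∎

The merged classes are large, so we now reduce the number of options.

**Lemma 4.7.** Let $I$ have $n\ge2$ classes and $M$ options, and let $t$ be a positive integer with $n^t\ge2N$. Then
$$\varphi(I)\le M^{2td}\cdot2n^tN\cdot\Phi(n^2).$$

*Proof.* Fix a $(t,1)$-region, and let $\mathcal H$ be the set of selections that are optimal somewhere in it. By (1), it suffices to prove $|\mathcal H|\le2n^tN\,\Phi(n^2)$.

Let $|S|\le t$. Two distinct partial selections on $S$ of equal size differ by a $(t,1)$-move. So one of them is less profitable than the other throughout the region. By (F1),
$$|\{x_S:x\in\mathcal H\}|\le N.\tag{2}$$

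For $x\in\mathcal H$, write $\mathcal H(x,S)=\{x'\in\mathcal H:x'_S=x_S\}$. Start with $S=\emptyset$. As long as $|S|<t$ and some class $i$ satisfies
$$|\mathcal H(x,S\cup\{i\})|<n^{-2}\,|\mathcal H(x,S)|,$$
add such an $i$ to $S$. Note that $i$ cannot already belong to $S$.

If the process reaches $|S|=t$, then $x$ lies in a set $\mathcal H(x,S)$ with fewer than $n^{-2t}|\mathcal H|$ members. By (2), there are at most $n^tN$ such sets. So this happens for at most $Nn^{-t}|\mathcal H|\le|\mathcal H|/2$ selections.

For every other $x$, the process stops with $|S|<t$. Let $Y_i\subseteq X_i$ consist of the options used by at least an $n^{-2}$ fraction of $\mathcal H(x,S)$. Then $|Y_i|\le n^2$, and the stopping rule gives $x\in Y_1\times\dots\times Y_n$.

This product is determined by the pair $(S,x_S)$. There are at most $n^t$ sets $S$ with $|S|<t$, so (2) leaves at most $n^tN$ products. By (F2), each contains at most $\Phi(n^2)$ members of $\mathcal H$. Hence $|\mathcal H|/2\le n^tN\,\Phi(n^2)$. ∎

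We now combine these lemmas. The point of large multiplicities is that they allow a support size $t$ with $Q^t=N^{O(1)}$.

**Lemma 4.8.** If $\nu^{100}\le Q\le N^2$, then $\Phi(Q)\le N^{O(d)}\,\Phi(\lfloor\sqrt Q\rfloor)$.

*Proof.* Put
$$\mu=\lfloor Q^{1/100}\rfloor,\qquad t=\Bigl\lceil\frac{100\log N}{\log Q}\Bigr\rceil,\qquad D=\mu^{10}.$$
Then $\mu\ge\nu\ge12$ and $t\le\nu$. Moreover,
$$(\mu+1)^t>Q^{t/100}\ge N\qquad\text{and}\qquad Q^t\le QN^{100}\le N^{102}.$$
We have $K=2t\mu^3\nu^2\le2\mu^6$ and $\ln(4Q^{3t})\le(306\nu+2)\ln2\le213\mu$. Therefore
$$4K\ln(4Q^{3t})\le1704\,\mu^7\le D,$$
and Lemma 4.5 applies.

Let $I$ have at most $Q$ classes of at most $Q$ options each. By (1), it has at most $Q^{5td}$ regions for $(t,\mu)$. Each region has at most $2Q^{3t}$ centers.

For each center, Lemma 4.6 gives a system $I'$ with $n'=\mu^{20}\le Q$ classes and at most $Q^2+Q\le Q^3$ options. We have $(n')^t\ge(\mu+1)^{2t}>2N$ and $(n')^2=\mu^{40}\le\sqrt Q$. So Lemma 4.7 gives
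$$\varphi(I')\le Q^{6td}\cdot2Q^tN\cdot\Phi(\lfloor\sqrt Q\rfloor).$$
Each center accounts for at most $2\varphi(I')$ selections. Multiplying, we obtain
$$\varphi(I)\le8N\,Q^{15td}\,\Phi(\lfloor\sqrt Q\rfloor).$$
The claim follows from $Q^t\le N^{102}$. ∎

*Proof of Theorem 4.1.* Start with $Q=N^2$ and apply Lemma 4.8 until $Q<\nu^{100}$. This takes at most $\log(2\nu)$ steps. For the final $Q$, Lemma 4.2 gives $\Phi(Q)\le N^{O(d\log\nu)}$. Hence
$$\Phi(N^2)\le N^{O(d\log\log N)}.\tag{3}$$

Now let $I$ be any system with $M$ options. Comparing the options within each class splits the generic vectors into at most $M^{2d}$ parts. On each part, the selection $\bar x$ that takes the most profitable option of every class is constant.

A selection $x$ that is optimal in this part has distance less than $N$ from $\bar x$. Indeed, any $N$ elements of $G$ contain a nonempty subsequence with sum zero, because two of their $N+1$ prefix sums coincide. If $x$ differed from $\bar x$ in $N$ classes, we could thus reset some of them to $\bar x$ without changing the size. This would increase the profit.

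Apply Lemma 4.6 with $D=N$. In the resulting system $I'$, compare the options within each class again. This gives at most $(M+N^2)^{2d}$ parts. On each part, an optimal selection uses only options that are the most profitable of their size in their class, and there are at most $N$ such options per class. By (F2) and (3),
$$\varphi(I)\le M^{2d}\cdot2\,(M+N^2)^{2d}\,\Phi(N^2)\le M^{4d}N^{O(d\log\log N)}.\tag{4}$$

It remains to pass to vertices. For each vertex $v$ of the polytope in the theorem, choose $\theta_v\in\mathbb R^d$ such that $v$ is the unique maximizer of $\langle\theta_v,\cdot\rangle$. Define a system $I$ by
$$\pi(o,\theta)=\langle\theta,\gamma(o)\rangle+\eta_o .$$
All $\theta_v$ are generic if $\eta\in\mathbb R^M$ avoids countably many hyperplanes. If $\eta$ is also sufficiently small, the optimal selection of size $b$ at $\theta_v$ is mapped to $v$ by $\gamma$. So the number of vertices is at most $\varphi(I)$, and (4) completes the proof. ∎

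For the applications, we need equations over the integers.

**Corollary 4.9.** Let the sizes and the right-hand side $b$ be nonnegative integer vectors, and put $N=\prod_j(b_j+1)$. Then the polytope $P=\operatorname{conv}\{\gamma(x):\sigma(x)=b\}\subseteq\mathbb R^d$ has at most $M^{4d+4}N^{O(d\log\log N)}$ vertices.

*Proof.* Apply Theorem 4.1 to the group $\prod_j\mathbb Z_{b_j+1}$ and the vectors $(\gamma(o),\|\sigma(o)\|_1)\in\mathbb R^{d+1}$. If $\sigma(x)$ equals $b$ in this group, then $\sigma(x)\ge b$ componentwise. So the last coordinate of the image of $x$ is at least $\|b\|_1$, with equality exactly when $\sigma(x)=b$. Thus $P\times\{\|b\|_1\}$ is empty or a face of the polytope in Theorem 4.1. ∎

## 5 Applications

We first apply Sections 3 and 4 to partition matroids and knapsack problems. We then show that no comparable bound holds for graphic matroids.

**Partition matroids.** Let $E$ be partitioned into blocks $E_1,\dots,E_r$, and let $1\le u_i\le|E_i|$. The bases are the sets with exactly $u_i$ elements in each block $E_i$. Assumption 2.1 means that $|E_i|\ge u_i+\ell$ for all $i$.

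**Theorem 5.1.** Every instance of Problem 2.3 on a partition matroid has an optimal solution set with at most
$$m^{6p+8}\,\ell^{O(p\log\log\ell)}$$
strategies. For fixed $p$, Algorithm 1 computes one in time $\ell^{O(\log\log\ell)}$ times a polynomial in the encoding length.

*Proof.* Fix a cell $C$, and let $e_{i,1},e_{i,2},\dots$ be the elements of $E_i$ in the order of $C$. If $j$ elements of $E_i$ are deleted, the $s$-th lightest surviving element is no heavier than $e_{i,j+s}$. Equality holds for all $s$ when the first $j$ elements are deleted. So we may take as candidates the strategies that delete an initial segment of each block.

Give block $i$ one option for each $j\in\{0,\dots,\ell\}$. This option has size $j$ and vector $\sum_{s=1}^{u_i}\gamma_{e_{i,j+s}}$. The candidates correspond to the selections of size $\ell$, and there are $r(\ell+1)\le m$ options. By Corollary 4.9 with $d=p+1$ and $N=\ell+1$, the polytope $P_C$ has at most $m^{4p+8}\ell^{O(p\log\log\ell)}$ vertices.

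The oracle is the usual dynamic program over blocks and spent budget, with vector values compared lexicographically. It runs in polynomial time. Both claims now follow from Theorem 3.1. ∎

In particular, for fixed $p$ the problem is solvable in polynomial time whenever $\ell\le m^{O(1/\log\log m)}$. The bound on the number of strategies also extends to non-uniform interdiction costs.

**Corollary 5.2.** Suppose that the elements of a partition matroid have positive integer costs. Let the strategies be the sets of total cost at most $\ell$, and assume that each is disjoint from a basis. Then there is an optimal solution set with at most $m^{O(p^2)}\ell^{O(p^2\log\log\ell)}$ strategies.

*Proof.* Fix a cell and a block $E_i$. Deleting an element that comes after the first $u_i$ surviving elements has no effect. So it suffices to delete, for some $s\le\ell$, exactly $s$ of the first $u_i+s$ elements. The follower then takes the other $u_i$.

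Fix $s$ and the total cost $j\le\ell$ of the deleted elements. Give each of the first $u_i+s$ elements $e$ two options. Keeping $e$ has size $(0,0)$ and vector $\gamma_e$. Deleting $e$ has size $(1,\operatorname{cost}(e))$ and vector $0$. Corollary 4.9 with $b=(s,j)$ yields a list of $m^{O(p)}\ell^{O(p\log\log\ell)}$ deletion sets that contains a best one for every $\lambda$ in the cell.

Use the union of these lists over all $s$ and $j$ as the options of block $i$. The size of an option is its cost, and its vector is the sum of $\gamma_e$ over the follower's $u_i$ elements. Add a slack class with sizes $0,\dots,\ell$ and zero vectors. A second application of Corollary 4.9, summed over the at most $m^{2p}$ cells, gives the claim. ∎

**Knapsack problems.** Consider $n$ items with nonnegative integer weights, an integer capacity $W\ge1$, and profits that are affine functions of $\lambda\in\mathbb R^p$.

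**Corollary 5.3.** There is a set of $n^{O(p)}W^{O(p\log\log W)}$ feasible packings that contains an optimal one for every $\lambda\in\mathbb R^p$. For $p=1$ and polynomially bounded item weights, the optimal value function has $n^{O(\log\log n)}$ breakpoints.

*Proof.* Use one class with two options for each item, and a slack class with sizes $0,\dots,W$. Let $\gamma(o)\in\mathbb R^{p+1}$ hold the profit coefficients of the option $o$. For every $\lambda$, the optimum is attained at a vertex of the polytope in Corollary 4.9 with $b=W$. For the second claim, we may assume that $W$ does not exceed the total item weight. ∎

The same argument covers integer programs with a fixed number of constraints, polynomially bounded integer coefficients and variable ranges, and any separable objective that is affine in $\lambda$. Each variable is a class, and the sizes in each class are translated so that they become nonnegative.

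**Graphic matroids.** The following construction places exponentially many strategies on a parabola. This device is familiar from projections of 0/1 polytopes (Kortenkamp et al., 1997; Hrubeš and Yehudayoff, 2021).

**Theorem 5.4.** For every $h\ge2$, there is an instance of Problem 2.3 on a graphic matroid with $p=1$, $\Lambda=[0,1]$, $\ell=2h^2$, $m=O(h^4)$ and coefficients of $O(h)$ bits, for which every optimal solution set has at least $\binom{2h}{h}=2^{\Omega(m^{1/4})}$ strategies. In particular, the problem is intractable.

*Proof.* Let $n=2h$. The graph has a root $\rho$, nodes $v_i$ for $i\in[n]$, and nodes $v_{ij}$ for $1\le i<j\le n$.

The edges $\rho v_i$, $v_iv_{ij}$ and $v_jv_{ij}$ are *light* and have weight $0$. The *star* of $v_i$ consists of the $n$ light edges at $v_i$. The stars partition the light edges.

In addition, every node $v\ne\rho$ is joined to $\rho$ by $\ell+1$ parallel *heavy* edges of weight $\omega(v)$, where
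$$\omega(v_i)=n^2+2^{1-i}\lambda-4^{-i},\qquad\omega(v_{ij})=1-2^{1-i-j}.$$
On $\Lambda$, we have $|\omega(v_i)-n^2|\le1$ and $0<\omega(v_{ij})<1$. The number of edges is $O(h^4)$.

Let $F$ be a strategy. At least one heavy edge survives at every node, so Assumption 2.1 holds. Consider the components formed by the surviving light edges. A minimum spanning tree connects each component not containing $\rho$ to the root by its cheapest heavy edge. Hence $y_F(\lambda)$ is the sum, over these components, of the minimum of $\omega$ on the component.

Each such component either contains a node $v_{ij}$ and contributes less than $1$, or is a single node $v_i$ whose whole star lies in $F$. If $F$ contains at most $h-1$ stars, then
$$y_F(\lambda)\le(h-1)(n^2+1)+\binom n2<h(n^2-1).$$

Otherwise, since $\ell=hn$, the set $F$ is the union $F_S$ of the stars of $v_i$, $i\in S$, for some $S\subseteq[n]$ with $|S|=h$. The components without $\rho$ are then the single nodes $v_i$ with $i\in S$ and the single nodes $v_{ij}$ with $i,j\in S$. So $y_{F_S}(\lambda)\ge h(n^2-1)$, and only strategies of this form can be optimal.

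With $\xi_S=\sum_{i\in S}2^{-i}$, we obtain
$$y_{F_S}(\lambda)=hn^2+\binom h2+2\lambda\xi_S-\xi_S^2=hn^2+\binom h2+\lambda^2-(\lambda-\xi_S)^2 .$$
The numbers $\xi_S$ are distinct and lie in $[0,1]$. Thus $F_S$ is the unique optimal strategy at $\lambda=\xi_S$, for each of the $\binom{2h}h$ sets $S$. ∎

**Remark 5.5.** Adding $1+\lambda$ to every weight changes no optimal strategy, and the finitely many strict inequalities above survive small perturbations. So Theorem 5.4 also holds under the sign and general position assumptions of Hausbrandt, Nemesch and Ruzika (2025).

It holds for simple graphs as well. Replace $\rho$ by a clique on $\ell+2$ nodes with edges of weight $0$, which stays connected after any $\ell$ deletions. Attach the light edges to one clique node and the heavy edges to the other $\ell+1$.

## 6 Conclusion

The multi-parametric matroid $\ell$-interdiction problem is intractable, already for one parameter and graphic matroids. Approximation is therefore necessary there to obtain solution sets of polynomial size. For partition matroids, an exact solution has almost polynomial size and can be computed in almost polynomial time for fixed $p$.

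The upper bound applies whenever the stages of a dynamic program interact only through a sum in a small abelian group. For such programs, the exponent $\log N$ that is unavoidable for general path problems drops to $\log\log N$. We do not prove a matching lower bound, and the constants in our exponent are large.
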